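\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}

\title{On the Equivalence Theorem of\\ Multiplicative Multitask Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Bi, Yu and Sun that multiplicative multitask feature learning is equivalent to a joint regularization of the task parameters. One substitution turns the multiplicative penalty of a feature into its joint penalty times a fixed function of a free scalar. The tuning parameter of the joint problem is the minimum of that function. The proof uses no auxiliary problem, lemma or classical inequality. It holds for every loss and all positive exponents, and it also gives the formula for the across-task component. The published value of the tuning parameter is correct when the two exponents are equal. When they differ, we show that it is wrong, and we prove the theorem with the only value that works.
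\end{abstract}

\section{Introduction}

Multitask feature learning (MTFL) fits several related prediction tasks together in order to find the features that they need. One family of methods collects the weights that a feature receives in the different tasks and penalizes a norm of this vector \cite{obozinski,liu}. A second family splits the weights into two separately penalized components, which are either added \cite{jalali} or multiplied \cite{bi,lozano}.

Wang, Bi, Yu and Sun \cite{wang} connect the multiplicative methods to the first family. Their Theorem~1 states that an $\ell_p$ penalty on the task-specific component and an $\ell_k$ penalty on the across-task component give the same models as a single joint penalty. Their argument introduces a third optimization problem and compares it with each of the other two in a separate lemma. There is also a journal version \cite{wangjmlr}. Our remarks on the published formulas refer only to the arXiv text of \cite{wang}.

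Equivalences of this kind go back at least to Grandvalet \cite{grandvalet}. Zhou and Zhu \cite[Theorem~1]{zhou} treat grouped variables with $p=k=1$. Hoff \cite[Lemma~1]{hoff} treats single coefficients with $p=k=2$, by fixing the product and minimizing over one factor. A related variational formula is obtained by differentiation in \cite[Lemma~3.1]{jenatton}. The closest general work is that of Kolb, M\"uller, Bischl and R\"ugamer \cite[Section~6]{kolb}, which allows groups and unequal exponents. The simplest general proof that we know is of the type used there and in \cite[Appendix~A.3]{ongie}. It bounds the penalty from below by the weighted arithmetic--geometric mean (AM--GM) inequality, and then uses the equality case to attain the bound.

In this paper, we replace the bound and its attainment by one identity. As in \cite{hoff,kolb}, we fix the product and look for its cheapest factorization. We then measure the across-task factor in a unit that makes both penalties multiples of the joint penalty. Normalizing by homogeneity is a standard device, and we claim only its use to shorten this proof. The identity also exposes an error in \cite{wang}: for $p\ne k$, the theorem is false with its printed constant. We therefore prove it with the constant corrected, and show that no other constant is possible.

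\section{The Multiplicative MTFL}

Suppose that there are $T$ tasks and $d$ features. Task $t$ has data $(X_t,y_t)$ and weights $\alpha_t\in\mathbb R^d$. The matrix $A=[\alpha_1,\dots,\alpha_T]$ has rows $\alpha^1,\dots,\alpha^d$. We write the total loss as
\[
F(A)=\sum_{t=1}^T L(\alpha_t,X_t,y_t).
\]
No property of the loss is used, so $F$ may be any real-valued function of $A$.

A \emph{factorization} of $A$ is a pair $(B,c)$ with $B=[\beta_1,\dots,\beta_T]\in\mathbb R^{d\times T}$, $c\in[0,\infty)^d$ and $A=\diag(c)B$. In terms of rows, $\alpha^j=c_j\beta^j$. Let $p,k,\gamma_1,\gamma_2$ be positive real numbers, and write $\|v\|_p^p=\sum_i|v_i|^p$. The multiplicative method adds $\gamma_1\sum_t\|\beta_t\|_p^p+\gamma_2\|c\|_k^k$ to the loss. With the terms grouped by feature, it solves
\begin{equation}\label{P1}
\min_{B,\;c\ge0}\quad J_1(B,c)=F(\diag(c)B)+\sum_{j=1}^d\Bigl(\gamma_1\|\beta^j\|_p^p+\gamma_2c_j^k\Bigr).
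\end{equation}
We call the $j$-th summand the \emph{cost} of row $j$. The methods of \cite{bi} and \cite{lozano} are the cases $p=k=2$ and $p=k=1$.

\section{Theoretical Analysis}

The jointly regularized problem of \cite{wang} is
\begin{equation}\label{P2}
\min_A\quad J_2(A)=F(A)+\lambda\sum_{j=1}^d\rho_j,
\qquad \rho_j=\bigl(\|\alpha^j\|_p^p\bigr)^{\frac1{2q}}.
\end{equation}
In the notation of that paper, $\rho_j$ is $\sqrt{\|\alpha^j\|^{p/q}}$. We prove (i) the equivalence of Problems \eqref{P1} and \eqref{P2}, and (ii) the formula for the optimal $c$. A solution means a global minimizer. Solutions need not be unique, so we state the equivalence for the solution sets.

\begin{theorem}\label{main}
Let $q=\frac{k+p}{2k}$, let $h(s)=\gamma_1s^{-p}+\gamma_2s^k$, and let
\begin{equation}\label{lambda}
\lambda=\min_{s>0}h(s)
=(p+k)\Bigl(\frac{\gamma_1}{k}\Bigr)^{\frac{k}{p+k}}\Bigl(\frac{\gamma_2}{p}\Bigr)^{\frac{p}{p+k}}.
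\end{equation}
Then Problems \eqref{P1} and \eqref{P2} have the same infimum, and $\hat A$ solves Problem \eqref{P2} if and only if $\hat A=\diag(\hat c)\hat B$ for a solution $(\hat B,\hat c)$ of Problem \eqref{P1}.
\end{theorem}

\begin{proof}
The derivative $h'(s)=s^{-p-1}(k\gamma_2s^{p+k}-p\gamma_1)$ shows that $h$ has the unique minimizer $\hat s=\bigl(\frac{p\gamma_1}{k\gamma_2}\bigr)^{1/(p+k)}$, which gives the value in \eqref{lambda}.

Fix $A$. The factorizations of a nonzero row $\alpha^j$ are exactly
\[
c_j=s\,\rho_j^{1/k},\qquad \beta^j=\alpha^j/c_j,\qquad s>0.
\]
Since $\|\alpha^j\|_p^p=\rho_j^{2q}=\rho_j^{1+p/k}$, the cost of such a factorization is
\begin{equation}\label{identity}
\gamma_1\frac{\rho_j^{1+p/k}}{s^p\rho_j^{p/k}}+\gamma_2s^k\rho_j=h(s)\,\rho_j .
\end{equation}
So the least cost of the row is $\lambda\rho_j$. This also holds for a zero row, by taking $c_j=0$ and $\beta^j=0$. The rows are factorized independently, and hence
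\[
J_2(A)=\min\{J_1(B,c):\ (B,c)\text{ is a factorization of }A\}.
\]
Thus the infima agree, and the minimizers of $J_1$ are exactly the cheapest factorizations of the minimizers of $J_2$.
\end{proof}

\begin{theorem}\label{formula}
In Theorem \ref{main}, each solution $\hat A$ comes from exactly one solution $(\hat B,\hat c)$, and for $j=1,\dots,d$,
\begin{equation}\label{c}
\hat c_j=\Bigl(\frac{p\gamma_1}{k\gamma_2}\|\hat\alpha^j\|_p^p\Bigr)^{\frac1{p+k}}
=\Bigl(\frac{p\gamma_1}{k\gamma_2}\|\hat\beta^j\|_p^p\Bigr)^{\frac1k}.
\end{equation}
\end{theorem}

\begin{proof}
The only cheapest factorization of a zero row is $\hat c_j=0$, $\hat\beta^j=0$, and it satisfies \eqref{c}. For a nonzero row, \eqref{identity} forces $s=\hat s$. This gives the first formula and determines $\hat\beta^j$. For the second formula, raise the first to the power $p+k$ and divide by $\hat c_j^{\,p}$.
\end{proof}

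The correspondence can also be read from Problem \eqref{P2} to Problem \eqref{P1}. Given $p>0$, $q>1/2$ and $\lambda>0$, the conditions of Theorem \ref{main} hold with
\[
k=\frac{p}{2q-1},\qquad \gamma_1=\frac{k\lambda}{p+k},\qquad \gamma_2=\frac{p\lambda}{p+k}.
\]
Nothing is lost by omitting $0<q<1/2$. There $k<0$, and Problem \eqref{P1} has no solution, because $(B/2,2c)$ always improves on $(B,c)$. Table \ref{cases} lists the four formulations studied in \cite{wang}.

\begin{table}[ht]
\centering
\caption{Theorems \ref{main} and \ref{formula} for $p,k\in\{1,2\}$.}\label{cases}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cclll}
\hline
$p$&$k$&$\rho_j$&$\lambda$&$\hat c_j$\\
\hline
2&2&$\|\alpha^j\|_2$&$2(\gamma_1\gamma_2)^{1/2}$&$(\gamma_1/\gamma_2)^{1/2}\|\hat\beta^j\|_2$\\
1&1&$\|\alpha^j\|_1^{1/2}$&$2(\gamma_1\gamma_2)^{1/2}$&$(\gamma_1/\gamma_2)\|\hat\beta^j\|_1$\\
2&1&$\|\alpha^j\|_2^{2/3}$&$3(\gamma_1\gamma_2^2/4)^{1/3}$&$(2\gamma_1/\gamma_2)\|\hat\beta^j\|_2^2$\\
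1&2&$\|\alpha^j\|_1^{2/3}$&$3(\gamma_1^2\gamma_2/4)^{1/3}$&$(\gamma_1/(2\gamma_2))^{1/2}\|\hat\beta^j\|_1^{1/2}$\\
\hline
\end{tabular}
\end{table}

\section{The Published Constant}

Theorem 1 of \cite{wang} has the same $q$ as ours, but in place of \eqref{lambda} it has
\[
\lambda_0=2\sqrt{\gamma_1^{2-\frac p{kq}}\gamma_2^{\frac p{kq}}}
=2\gamma_1^{\frac k{p+k}}\gamma_2^{\frac p{p+k}}
=h(s_0),\qquad s_0=(\gamma_1/\gamma_2)^{\frac1{p+k}}.
\]
If $p=k$, then $s_0=\hat s$, and Theorem \ref{main} is the published statement. If $p\ne k$, then $s_0\ne\hat s$, so $\lambda_0>\lambda$. The next theorem, applied with $\mu=\lambda_0$, shows that the published statement then fails.

\begin{theorem}\label{sharp}
Let $p,k,\gamma_1,\gamma_2>0$, and let $q$ and $\lambda$ be as in Theorem \ref{main}. There is a least squares problem with $d=T=1$ that has the following property. If Problem \eqref{P2} is given any positive tuning parameter $\mu\ne\lambda$, then both problems have solutions, but no solution of Problem \eqref{P1} has a product $\hat c\hat\beta$ that solves Problem \eqref{P2}.
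\end{theorem}

\begin{proof}
Take one example whose feature and label both equal $x$, where $x^2>\lambda$. With $r=pk/(p+k)$, the objective of Problem \eqref{P2} is
\[
G_\mu(\alpha)=x^2(1-\alpha)^2+\mu|\alpha|^r .
\]
For every $\mu>0$ it is continuous and coercive, so it has a minimizer. By Theorem \ref{main}, Problem \eqref{P1} has solutions, and their products minimize $G_\lambda$. These products are nonzero, since $G_\lambda(1)=\lambda<x^2=G_\lambda(0)$. If one of them also minimized $G_\mu$, then the derivative of $G_\mu-G_\lambda=(\mu-\lambda)|\alpha|^r$ would vanish at a nonzero point. This forces $\mu=\lambda$.
\end{proof}

The error lies in the proof of Lemma 2 of \cite{wang}, where $c_j$ is chosen to make the two terms $u,v$ of the row cost equal. This choice gives equality in $u+v\ge2\sqrt{uv}$. However, for a fixed nonzero $\alpha^j$, the product $uv$ is proportional to $c_j^{k-p}$, so the lower bound itself varies with $c_j$ unless $p=k$. For the same reason, Theorem 2 of \cite{wang} lacks the factor $p/k$ that appears in \eqref{c}.

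The conclusion of \cite{wang} that the two families produce the same models remains true. The ratio $\lambda/\lambda_0$ depends only on $p$ and $k$, and it equals $3\cdot2^{-5/3}\approx0.945$ in the last two rows of Table \ref{cases}. We do not claim the value \eqref{lambda} as new. In the normalization $\gamma_1=2/p$, $\gamma_2=2/k$, it is $\gamma_1+\gamma_2$, the constant of \cite[Section~6.4]{kolb}.

\section{Comparison with Earlier Proofs}

Relative to \cite{wang}, our proof removes the third optimization problem, its two tuning parameters, both lemmas and the arguments by contradiction. The papers \cite{zhou,hoff,kolb} also treat local minimizers. The theorem of \cite{wang} does not, so we compare only with what their methods need for global minimizers.

All of these methods end by passing from cheapest factorizations to minimizers, as we do. To reach that point for general $p$ and $k$, the AM--GM method takes three steps:
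\begin{enumerate}
\item It rewrites the row cost as a convex combination with weights $\frac{k}{p+k}$ and $\frac{p}{p+k}$.
\item It invokes the AM--GM inequality for real weights to obtain a lower bound.
\item It solves the equality condition together with $c_j\beta^j=\alpha^j$ to show that the bound is attained.
\end{enumerate}
After a change of variables, the inequality in the second step is the very claim that a row costs at least $\lambda\rho_j$, so a self-contained version has to prove it too. The direct method of \cite{hoff,jenatton} avoids this citation. It must instead solve a minimization problem that depends on the row, and substitute the minimizer back to find the form of the penalty.

Identity \eqref{identity} replaces these steps. It gives the cost of every factorization, so the lower bound and its attainment come together, and the joint penalty appears before anything is minimized. The equivalence needs only the fact that $h$ has a minimum. Locating that minimum serves only to write down $\lambda$ and $\hat c$. The earlier methods are already short, so the saving in length over them is modest. The simplification is that the equivalence no longer rests on a sharp inequality or on solving a minimization problem.

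One consequence is that the argument does not need the two penalties to be added. Let the row cost be $g(\|\beta^j\|_p^p,c_j^k)$, where $g\ge0$ is positively homogeneous of degree one. The same substitution gives the cost $g(s^{-p},s^k)\rho_j$. So the equivalence holds with $\lambda=\min_{s>0}g(s^{-p},s^k)$ whenever this minimum exists. For example, $g(u,v)=2\max(\gamma_1u,\gamma_2v)$ has its minimum at $s_0$, and for this penalty the published constant $\lambda_0$ is correct.

\section{Conclusion}

The equivalence between multiplicative and jointly regularized MTFL follows from the substitution $c_j=s\rho_j^{1/k}$, under which a feature costs $h(s)\rho_j$. The condition $q=(k+p)/(2k)$ is what lets $\rho_j$ factor out. The minimum of $h$ is the tuning parameter, and its minimizer gives the across-task component. These formulas agree with those of \cite{wang} when $p=k$ and correct them otherwise.

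\end{document}
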